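\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
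\newcommand{\Gd}{\Gamma_{\mathrm d}}
\newcommand{\Gw}{\Gamma_{\mathrm w}}
\newcommand{\erat}{e_{\mathrm{rat}}}
\newcommand{\epl}{e_{\mathrm{pl}}}
\newcommand{\Nlin}{N^*_{\mathrm{lin}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Coded Polynomial Aggregation\\ with Several Weighted Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded polynomial aggregation (CPA) recovers one weighted sum of the values of a degree-$d$ polynomial on $K$ datasets. For $d\ge2$, it needs $K-1$ fewer responses than decoding every value. We ask what happens when the master wants $M$ weighted sums. For $d\ge 2$, we show that the number of additional responses is exactly the least degree of a rational curve through the columns of the weight matrix. For generic weights, $K\ge3$ and $2\le M\le K$, the saving becomes $\lfloor (K-1)/M\rfloor$ with prescribed data points and $\min\{K-M,\lfloor 2(K-2)/M\rfloor\}$ with designed ones. We then consider all linear schemes over $\CC$ that are private against $T\ge1$ colluding workers, again for generic weights. For $d=2$, $M=3$ and $T\ge2K$, the minimum number of responses is exactly $K+2T+\lceil(\sqrt{8K+9}-3)/2\rceil$. For $d=2$, $T\ge2$ and fixed $M\ge3$, it is $K+2T+\Theta(\min\{K,T\}^{(M-2)/(M-1)})$. For fixed $d\ge2$, $T\ge1$ and $M\ge3$, the cost of the additional sums stays bounded as $K$ grows if and only if $d=2$ or $T=1$.
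\end{abstract}

\section{Introduction}
In coded distributed computing, a master sends encoded data to a group of workers and decodes the result of a computation from their responses. The number of responses that it must collect is a basic measure of cost. For a polynomial $F$ of degree $d$ and data matrices $\boldsymbol X_0,\ldots,\boldsymbol X_{K-1}$, Lagrange coded computing \cite{LCC} recovers every $F(\boldsymbol X_k)$ from $d(K+T-1)+1$ responses while hiding the data from any $T$ workers.

Fewer responses are enough when only a sum is wanted. For $T=1$, harmonic coding \cite{Harmonic} uses $(d-1)K+2$ workers, which is optimal among linear schemes. For a sum of $K$ matrix products, the authors in \cite{DFT} use $K+2T$ workers, and related constructions are based on duals of Reed--Solomon codes \cite{Makkonen} and on Hermitian codes \cite{HerA}. Zhong, Kliewer and Ji \cite{CPA} introduced \emph{coded polynomial aggregation} (CPA), which keeps the Lagrange encoder with $T=0$ and adapts the evaluation points to the weights. For $d\ge2$ and generic data points, they proved that its minimum number of responses is $(d-1)(K-1)+1$. Each of these three counts is $K-1$ below the cost of decoding all values individually.

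These results concern one sum. Several linear combinations are treated in linearly separable computation \cite{Wan}, but there a worker holds several uncoded datasets and combines their function values. The multi-function schemes in \cite{Kim} encode the data but decode every value. To our knowledge, the range between one sum and all $K$ values has not been studied for workers that evaluate $F$ once on coded data. We therefore consider the task
\begin{equation}
\label{eq-goal}
\boldsymbol Y_i\triangleq\sum_{k=0}^{K-1}W_{i,k}\,F(\boldsymbol X_k),\qquad i=0,\ldots,M-1,
\end{equation}
for a weight matrix $\bW\in\CC^{M\times K}$. It arises, for instance, when one statistic is averaged under several weightings of the same datasets. The saving over individual decoding is $K-1$ for $M=1$, whereas an invertible $\bW$ reveals every value. This raises three questions.
\begin{enumerate}
\item \emph{Which property of $\bW$ determines the cost of the additional sums?}
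\item \emph{Does it help to design the data points as well, as a footnote in \cite{CPA} suggests it might?}
\item \emph{Can other linear codes do better than the Lagrange encoder?}
\end{enumerate}
We regard the columns of $\bW$ as points of the projective space $\PP^{M-1}$ and obtain the following answers for $d\ge2$.
\begin{enumerate}
\item In CPA, the additional sums cost exactly the least degree of a rational curve through these points (Theorem~\ref{th-curve}).
\item For generic weights and $K$ large compared with $M\ge2$, designing the data points roughly doubles the saving. We find both savings exactly (Theorem~\ref{th-generic}).
\item Among linear private schemes, the Lagrange encoder can be beaten. For generic weights, we find the exact optimum when $d=2$, $M=3$ and $T\ge2K$, where plane curves of any genus take the place of rational curves (Theorem~\ref{th-plane}). For fixed $M\ge3$, we find the order of the additional cost when $d=2$ and $T\ge2$, and we determine for which $d$ and $T$ it is bounded in $K$ (Theorem~\ref{th-order}).
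\end{enumerate}

The proofs draw on several earlier ideas. Theorem~\ref{th-curve} rests on Reed--Solomon duality, and the count for prescribed data points is analogous to that for simultaneous Gaussian quadrature \cite{Borges}. For designed data points we apply the known interpolation theorem for rational curves \cite{LV}. The construction on plane curves follows algebraic-geometric secret sharing \cite{CC,CCX}. Most of the work lies in the converses for linear schemes. They use Kneser's theorem for codes \cite{MZ}, a linear form of Petridis's proof of Pl\"unnecke's inequality \cite{Petridis,Lecouvey}, and a determinant modeled on the discriminant curve of two commuting operators \cite{Livsic}. The inverse theorems in \cite{MZ,CTZ} recover rational or elliptic curves from MDS codes with very small products. Here the code need not be MDS, and the curve may have any genus.

\section{Problem Formulation}
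The system has one master and $N$ workers, and $[N]\triangleq\{0,\ldots,N-1\}$. Throughout, $K\ge2$, $d\ge2$, and every column $\bw_k$ of $\bW$ is nonzero. As in \cite{CPA}, $F$ acts element-wise. We may therefore replace each $\boldsymbol X_k$ by a scalar $x_k$, so that \eqref{eq-goal} becomes $\boldsymbol y=\sum_k\bw_kF(x_k)$. A property is \emph{generic} if it holds outside a proper algebraic subset.

\subsection{CPA with Several Sums}
We add $T\ge0$ masks to the scheme of \cite{CPA}, which is the case $M=1$, $T=0$.

\subsubsection{Encoding}
The \emph{data points} $\ba=(\alpha_k)_{k\in[K]}$ and the \emph{evaluation points} $(\beta_n)_{n\in[N]}$ are $K+N$ distinct complex numbers. The master forms a polynomial $E(z)$ of degree at most $K+T-1$ with $E(\alpha_k)=x_k$, whose remaining $T$ degrees of freedom are the masks. Worker $n$ receives $E(\beta_n)$.

\subsubsection{Computing}
The response of worker $n$ is $F(E(\beta_n))$.

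\subsubsection{Decoding}
Let $D(z)$ be the polynomial of degree less than $N$ that interpolates the responses. The output is $\widehat{\boldsymbol y}\triangleq\sum_k\bw_kD(\alpha_k)$.

\begin{definition}[Minimum Number of Responses]
The scheme is \emph{feasible} if $\widehat{\boldsymbol y}=\boldsymbol y$ for all data, all masks, and all $F$ of degree at most $d$. We write $N^*(\bW,\ba)$ for the least $N$ of a feasible scheme with data points $\ba$, and $N^*(\bW)\triangleq\min_{\ba}N^*(\bW,\ba)$.
\hfill$\diamond$
\end{definition}

\subsection{Linear Private Schemes}
An unrestricted encoder could send $x_k$ to worker $k$. We therefore compare general encoders under a privacy constraint, as in \cite{Harmonic}.

\begin{definition}[Linear Private Scheme]
A \emph{linear scheme} consists of linear forms $\ell_n(\bx,\bz)$ in the data $\bx$ and any number of masks $\bz$, together with decoding vectors $\bl_n\in\CC^M$, for $n\in[N]$. It is \emph{feasible} if
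\begin{equation}
\label{eq-linear}
\sum_{k\in[K]}\bw_kF(x_k)=\sum_{n\in[N]}\bl_nF(\ell_n(\bx,\bz))
\end{equation}
holds identically for all $F$ of degree at most $d$. It is \emph{$T$-private} if, for every $\bx$ and every set of at most $T$ workers, some $\bz$ makes the forms of all these workers vanish. For $T\ge1$, we write $\Nlin(\bW)$ for the least $N$ of a feasible $T$-private linear scheme.
\hfill$\diamond$
\end{definition}

Privacy thus means that the set of possible views of $T$ workers does not depend on the data. Over a finite field with uniform masks, the same condition expresses perfect privacy. All our results are over $\CC$. CPA with $T$ masks is linear and $T$-private.

\subsection{Single-Sum Baseline}
We measure costs against
\begin{equation}
N_0\triangleq d(K+T-1)+2-K .
\end{equation}
By Theorem~\ref{th-curve} below, this is the cost of one sum in CPA. It specializes to the counts of \cite{CPA}, \cite{Harmonic} and \cite{DFT} for $T=0$, $T=1$ and $d=2$, respectively. Individual decoding uses $N_0+K-1$ responses. We call
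$\Delta\triangleq\Nlin(\bW)-N_0$
the \emph{overhead} of the best linear private scheme.

\section{Main Results}
\subsection{Characterization by Rational Curves}
Let $e(\bW,\ba)$ be the least degree of a vector polynomial $\bQ\in\CC[z]^M$ such that $\bQ(\alpha_k)$ is a nonzero multiple of $\bw_k$ for every $k$. Let $\erat(\bW)\triangleq\min_{\ba}e(\bW,\ba)$. Equivalently, $\erat(\bW)$ is the least degree of a map $\PP^1\to\PP^{M-1}$ that sends $K$ distinct points to the columns of $\bW$.

\begin{theorem}
\label{th-curve}
For $d\ge2$, $T\ge0$, and all $\bW$ and $\ba$,
\[
N^*(\bW,\ba)=N_0+e(\bW,\ba),
\]
and Algorithm~\ref{al-beta} attains this value. In particular, $N^*(\bW)=N_0+\erat(\bW)$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec-curve}.
\end{IEEEproof}

\begin{algorithm}[t]
\caption{Evaluation points from a rational curve}
\label{al-beta}
\begin{algorithmic}[1]
\Require $\bQ$ of degree $e(\bW,\ba)$ with $\bQ(\alpha_k)=t_k\bw_k$, $t_k\ne0$
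\State $N\gets N_0+e(\bW,\ba)$ and $A(z)\gets\prod_k(z-\alpha_k)$
\State Find $P_0$ with $\deg P_0<K$ and $P_0(\alpha_k)=t_k/A'(\alpha_k)$
\State Pick a monic $P_1$ of degree $N-K$ such that $AP_1$ has simple roots
\State Pick $\epsilon\ne0$ such that $P=AP_1+\epsilon P_0$ has simple roots
\State \Return the roots of $P$
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $d=2$, $T=0$, $\ba=(-1,0,1)$ and $\bw_k=(1,\alpha_k)^{\mathsf T}$. We can take $\bQ=(1,z)^{\mathsf T}$, $P_0=\frac32z^2-1$, $P_1=z$ and $\epsilon=\frac23$. Then $P=z^4-\frac23$. The error $D-F(E)$ is a constant multiple of $P$, and $\sum_k\bw_kP(\alpha_k)=\boldsymbol0$. Four responses thus give both sums, while individual decoding needs five.
\end{example}

\subsection{Generic Weights}
\begin{theorem}
\label{th-generic}
Let $d\ge2$, $T\ge0$, $K\ge3$ and $2\le M\le K$, and put $N_{\mathrm{ind}}\triangleq d(K+T-1)+1$. For any prescribed $\ba$ and generic $\bW$,
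\begin{align}
N^*(\bW,\ba)&=N_{\mathrm{ind}}-\left\lfloor\tfrac{K-1}{M}\right\rfloor,\label{eq-fixed}\\
N^*(\bW)&=N_{\mathrm{ind}}-\min\left\{K-M,\left\lfloor\tfrac{2(K-2)}{M}\right\rfloor\right\}.\label{eq-free}
\end{align}
\end{theorem}

For one sum, the data points do not affect the cost. A second sum costs about $K/2$ further responses with prescribed data points, but only one with designed data points. For three sums, the optimal designs can be counted.

\begin{corollary}
\label{co-count}
Let $M=3$ and $K=3e-1$ with $e\ge2$, and let $\bW$ be generic. Up to M\"obius transformations, the number of $\ba$ that attain $N^*(\bW)$ is Kontsevich's number of rational plane curves of degree $e$ through $K$ generic points. For $K=5,8,11,14$, it is $1$, $12$, $620$, $87304$.
\end{corollary}

Both statements are proved in Section~\ref{sec-generic}.

\subsection{Optimal Linear Private Schemes}
For $M=3$, let $\epl(\bW)$ be the least degree of a plane curve through all columns of $\bW$, with no restriction on its genus.

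\begin{theorem}
\label{th-plane}
Let $d=2$ and $M=3$, and let the columns of $\bW$ be pairwise non-proportional.
\begin{enumerate}
\item[(a)] If $T\ge2K$, then $\Delta\ge\epl(\bW)$.
\item[(b)] If an irreducible curve of degree $\epl(\bW)$ contains the columns, then $\Delta\le\epl(\bW)$ for every $T\ge1$.
\end{enumerate}
In particular, for generic $\bW$ and $T\ge2K$,
\begin{equation}
\label{eq-exact}
\Nlin(\bW)=K+2T+\left\lceil\frac{\sqrt{8K+9}-3}{2}\right\rceil .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec-plane}.
\end{IEEEproof}

For generic weights and $M=3$, Theorem~\ref{th-generic} gives $\erat=\lceil(K+1)/3\rceil$. CPA is first beaten at $K=9$, by a scheme on an elliptic curve. For $K=104$ and $T\ge208$, individual decoding needs $103$ responses beyond $N_0$. CPA needs $69$ with prescribed data points and $35$ with designed ones, and the optimum is $13$.

\begin{theorem}
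\label{th-order}
Let $3\le M\le K$ and $\theta\triangleq\frac{M-2}{M-1}$, and let $\bW$ be generic.
\begin{enumerate}
\item[(a)] If $T=1$ and $d\ge2$, then $0\le\Delta\le dM-2$.
\item[(b)] If $T\ge2$ and $d=2$, then, with $c_M$ depending only on $M$,
\[
\frac{\min\{K,T\}^\theta}{8(M-1)}\le\Delta\le c_M\min\{K,T\}^\theta .
\]
\item[(c)] If $T\ge2$ and $d\ge3$, then $\Delta\ge K^\theta/(44(M-1))$.
\end{enumerate}
Hence, for fixed $d\ge2$, $T\ge1$ and $M\ge3$, the overhead is bounded as $K\to\infty$ if and only if $d=2$ or $T=1$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec-order}.
\end{IEEEproof}

Part (b) shows that \eqref{eq-exact} fails when $T$ is a small enough fraction of $K$, so a hypothesis on $T$ is needed there. In case (c), our only upper bound is $\Delta\le\erat(\bW)$, which is linear in $K$. We do not determine the order of $\Delta$ in that case.

\section{Proof of Theorem~\ref{th-curve}}
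\label{sec-curve}
We use the standard description of the dual of a Reed--Solomon code. Let $G$ be a polynomial with simple roots. The vectors indexed by the roots $\gamma$ that are orthogonal to the evaluations of all polynomials of degree at most $s$ are
\begin{equation}
\label{eq-dual}
\big(Q(\gamma)/G'(\gamma)\big)_\gamma,\qquad\deg Q\le\deg G-s-2 .
\end{equation}

Put $s=d(K+T-1)$. Lagrange interpolation gives $e(\bW,\ba)\le K-1$, so we only need to consider $N\le s+1$. Such a scheme is feasible if and only if there are vectors $\bl_n$ with
\begin{equation}
\label{eq-quad}
\sum_k\bw_kf(\alpha_k)=\sum_n\bl_nf(\beta_n)\quad\text{whenever }\deg f\le s .
\end{equation}
Indeed, the decoder is linear, and the choices $F(x)=x^d$ and $E=(z-a)^{K+T-1}$, $a\in\CC$, give polynomials $F(E)$ that span all such $f$. Conversely, \eqref{eq-quad} applied to $f=D-F(E)$ gives $\widehat{\boldsymbol y}=\boldsymbol y$.

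Let $A=\prod_k(z-\alpha_k)$ and $P=\prod_n(z-\beta_n)$. By \eqref{eq-dual} with $G=AP$, condition \eqref{eq-quad} can be met if and only if some $\bQ$ of degree at most $N-N_0$ satisfies
\begin{equation}
\label{eq-cond}
\bQ(\alpha_k)=A'(\alpha_k)P(\alpha_k)\,\bw_k,\qquad k\in[K].
\end{equation}
The scalar factors are nonzero, so $N\ge N_0+e(\bW,\ba)$ is necessary.

For sufficiency, note that $N_0\ge K$ because $d\ge2$. The polynomial $P_1$ in Algorithm~\ref{al-beta} therefore exists, and every small $\epsilon\ne0$ leaves the roots of $P$ simple. These roots avoid the data points because $P(\alpha_k)=\epsilon t_k/A'(\alpha_k)\ne0$. Finally, $\epsilon\bQ$ satisfies \eqref{eq-cond}.

\section{Proof of Theorem~\ref{th-generic}}
\label{sec-generic}
By Theorem~\ref{th-curve}, a saving of $c\ge0$ responses corresponds to a curve of degree at most $e=K-1-c$.

\subsection{Prescribed Data Points}
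The matrices with $e(\bW,\ba)\le e$ are those in the image of
\[
(\bQ,\boldsymbol t)\mapsto\big(t_k\bQ(\alpha_k)\big)_{k\in[K]},\qquad\deg\bQ\le e .
\]
Scaling $\bQ$ and $\boldsymbol t$ by inverse factors does not change the value. The image can therefore be dense only if $M(e+1)+K-1\ge MK$, that is, $Mc\le K-1$.

Conversely, suppose that $Mc\le K-1$. The case $c=0$ is Lagrange interpolation, so let $c\ge1$. It suffices to show that the differential is onto at $\boldsymbol t=\boldsymbol1$ and $\bQ=(1,z^c,\ldots,z^{(M-1)c})^{\mathsf T}$, which has degree at most $e$. By \eqref{eq-dual}, a covector that annihilates all variations of $\bQ$ has the form $(\bR(\alpha_k)/A'(\alpha_k))_k$ with $\bR\in\CC[z]^M$ and $\deg\bR<c$. If it also annihilates all variations of $\boldsymbol t$, then $\bR^{\mathsf T}\bQ$ vanishes at every $\alpha_k$. This polynomial has degree less than $K$, and its coefficients are exactly those of the entries of $\bR$. Hence $\bR=\boldsymbol0$, which proves \eqref{eq-fixed}.

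\subsection{Designed Data Points}
For $M=2$, the columns are distinct points of $\PP^1$, so $\erat=1$, in agreement with \eqref{eq-free}. For $M\ge3$, we use the genus-zero case of \cite[Thm.~1.2]{LV}, which is attributed there to Sacchiero. It states that for $e\ge m$, a nondegenerate rational curve of degree $e$ passes through $K$ generic points of $\PP^m$ if and only if
\[
(m-1)K\le(m+1)e+m-3 .
\]
With $m=M-1$, this inequality reads $Mc\le2K-4$. The columns span $\CC^M$, so any curve through them is nondegenerate and has $e\ge M-1$, that is, $c\le K-M$. This proves \eqref{eq-free}.

\subsection{Proof of Corollary~\ref{co-count}}
Here \eqref{eq-free} gives $\erat=e$. Kontsevich's number counts the maps $\PP^1\to\PP^2$ of degree $e$, together with $K$ marked points sent to the columns, up to reparametrization \cite{KM,FP}. The marked points determine the map. Indeed, if $\bQ$ and $\widetilde{\bQ}$ share them, then the $2\times2$ minors of $[\bQ\ \widetilde{\bQ}]$ have $K>2e$ zeros and vanish identically.

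\section{Proof of Theorem~\ref{th-plane}}
\label{sec-plane}
\subsection{Reformulation by Products of Codes}
\label{sec-codes}
This subsection applies to all $d\ge2$, $M\ge1$ and $T\ge1$.

For a private scheme, it is enough to verify \eqref{eq-linear} for $F(x)=x^d$. To see this, discard the zero forms. By privacy, every remaining form depends on $\bz$. After rescaling the $\ell_n$ and $\bl_n$, there is thus a $\bz^0$ with $\ell_n(\boldsymbol1,\bz^0)=1$ for all $n$. Substituting $(\bx+t\boldsymbol1,\bz+t\bz^0)$ and comparing powers of $t$ gives \eqref{eq-linear} in all lower degrees. We always use this normalization.

Let $\Gamma=\Gd\sqcup\Gw$ consist of $K$ data coordinates and $N\ge T$ worker coordinates. To construct a scheme, it now suffices to find linear forms $\ell_i$ on some vector space and vectors $\bu_i\in\CC^M$, for $i\in\Gamma$, with two properties.
\begin{itemize}
\item \textbf{(Relation)} $\sum_i\bu_i\ell_i^d=\boldsymbol0$, and $\bu_k$ is a nonzero multiple of $\bw_k$ for each $k\in\Gd$.
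\item \textbf{(Independence)} The data forms together with any $T$ worker forms are linearly independent.
\end{itemize}
Suitable multiples of the data forms then serve as the $x_k$, and we complete them to coordinates $(\bx,\bz)$.

For the converses, a \emph{code} is a subspace of $\CC^\Gamma$. The product $\cV\cV'$ is the span of the coordinatewise products, and $\cV|_S$ is the projection to $S\subseteq\Gamma$. A code \emph{splits along} $S$ if $\cV=\cV|_S\oplus\cV|_{S^c}$. The \emph{components} of a code are the parts of the finest partition of its support along which it splits. Kneser's theorem \cite[Thm.~3.3]{MZ} gives
\begin{equation}
\label{eq-kneser}
\dim\cV\cV'\ge\dim\cV+\dim\cV'-1
\end{equation}
whenever $\cV$ and $\cV'$ have full support and $\cV\cV'$ has only one component.

The code of a feasible $T$-private scheme is
\[
\cC\triangleq\big\{\big(\bx,(\ell_n(\bx,\bz))_n\big)\big\}\subseteq\CC^\Gamma ,
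\]
and it contains $\boldsymbol1$. Put $\rho\triangleq\dim\cC-K$ and
\begin{align*}
\chi(S)&\triangleq\dim\cC|_S+\dim\cC|_{S^c}-\dim\cC,\\
\dist(\cV,\cV')&\triangleq\dim(\cV+\cV')-\dim(\cV\cap\cV').
\end{align*}
The function $\dist$ is a metric. Adding or removing one dimension of $\cC$ changes $\chi(S)$ by at most one, so
\begin{equation}
\label{eq-lip}
\chi(S)\le\dist(\cC,\cV)\quad\text{if $\cV$ splits along $S$}.
\end{equation}
The first lemma says that a private code cannot spread its data over nearly independent blocks.

\begin{lemma}
\label{le-block}
We have $\rho\ge T$. Suppose further that $\Gamma$ is partitioned into blocks such that $\chi(S)\le\delta$ for every union $S$ of blocks. If $T>2(\delta+\rho-T)$, then one block contains all but at most $\delta$ of the data coordinates.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap-block}.
\end{IEEEproof}

Set $\bu_k=\bw_k$ for $k\in\Gd$ and $\bu_n=-\bl_n$ for $n\in\Gw$. Let $\cU$ be the row space of the matrix with these columns. By polarization, feasibility gives $\cU\perp\cC^d$. In an optimal scheme no $\bu_i$ is zero, so $\cU$ contains a word $\upsilon$ with no zero entry. Define
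\[
\cL\triangleq\upsilon^{-1}\cU\ni\boldsymbol1,\qquad\partial\cV\triangleq\dim\cL\cV-\dim\cV .
\]

\begin{lemma}
\label{le-boundary}
Some optimal scheme satisfies
\begin{equation}
\label{eq-boundary}
\Delta\ge\partial\cC+2(\rho-T)\ge0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap-boundary}.
\end{IEEEproof}

In both converses we fix such a scheme.

\subsection{Necessity}
Let $M=3$. Choose coordinates on $\CC^3$ so that $\bu_i=\upsilon_i(1,\xi_i,\zeta_i)^{\mathsf T}$. Then $\cL$ is spanned by $\boldsymbol1,\xi,\zeta$. For $p\in\CC^2$, let $\Gamma_p\triangleq\{i:(\xi_i,\zeta_i)=p\}$. The next lemma extracts a curve from a bound on $\partial\cC$.

\begin{lemma}
\label{le-curve}
There are an integer $0\le s\le\partial\cC$, a code $\cV$ with $\dist(\cC,\cV)\le\binom{s+1}2$, and a nonzero bivariate polynomial $G$ of degree at most $\partial\cC-s$ such that $\cV$ splits along $\Gamma_p$ whenever $G(p)\ne0$.
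\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap-curve}.
\end{IEEEproof}

Let $T\ge2K$, and suppose that $\Delta<\epl(\bW)$. No nonzero form of degree $\Delta$ vanishes on the columns, so
\begin{equation}
\label{eq-many}
K\ge\binom{\Delta+2}2 .
\end{equation}
Apply Lemma~\ref{le-curve} and put $\delta=\binom{s+1}2$. As blocks, take the sets $\Gamma_p$ with $G(p)\ne0$ and the set of all remaining coordinates. By \eqref{eq-lip}, every union of blocks has $\chi\le\delta$. By \eqref{eq-boundary} and \eqref{eq-many},
\[
\delta+\rho-T\le\binom{\Delta+1}2<K\le\frac T2 .
\]
Lemma~\ref{le-block} therefore gives a block that misses at most $\delta$ data coordinates.

If this block is some $\Gamma_p$, it holds at most one data coordinate, so $K\le\binom{\Delta+1}2+1$. Together with \eqref{eq-many}, this forces $\Delta=0$ and $K=1$, a contradiction. Otherwise, $G$ vanishes on all but at most $\delta<\binom{s+2}2$ columns. Some nonzero polynomial of degree at most $s$ vanishes on the others. Its product with $G$ has degree at most $\partial\cC\le\Delta$ and vanishes on every column, again a contradiction. This proves (a).

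\subsection{Sufficiency}
Put $e=\epl(\bW)$ and $N=K+2T+e$. Let $Z$ be the normalization of the given irreducible curve, let $g$ be its genus, and let $\mathscr H$ be the pullback of $\mathcal O(1)$ to $Z$. Minimality of $e$ gives $K\ge\binom{e+1}2\ge g$. Choose a point $a_k\in Z$ above each column, and generic points $b_0,\ldots,b_{N-1}\in Z$. Write $\mathsf a=\sum_ka_k$ and $\mathsf b=\sum_nb_n$.

Every line bundle of even degree on $Z$ has a square root. Hence there is a line bundle $\mathscr L$ of degree $g-1+K+T$ with
\begin{equation}
\label{eq-root}
\mathscr L^{2}\otimes\mathscr H\cong\omega_Z(\mathsf a+\mathsf b).
\end{equation}
Our linear forms are the evaluations of $f\in H^0(\mathscr L)$ at the $a_k$ and $b_n$, in fixed local trivializations.

\subsubsection{Proof of Relation}
Let $q$ be one of the three coordinate sections of $\mathscr H$. By \eqref{eq-root}, $qf^2$ is a differential with at most simple poles, all in $\mathsf a+\mathsf b$. At such a point $p$, the vector of the three residues is $f(p)^2$ times a fixed nonzero vector that represents the image of $p$ in $\PP^2$. The residue theorem is then the required relation.

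\subsubsection{Proof of Independence}
Let $\mathsf s$ be a sum of $T$ distinct points $b_n$. The bundle $\mathscr L(-\mathsf a-\mathsf s)$ has degree $g-1$, and its square is
\[
\omega_Z(\mathsf b-2\mathsf s-\mathsf a)\otimes\mathscr H^{-1}.
\]
In this expression, $N-T\ge g$ of the points $b_n$ have coefficient one. By Jacobi inversion, it ranges over all classes of degree $2g-2$ as the $b_n$ vary. The squares of effective classes of degree $g-1$ form a proper closed subset, which is empty if $g=0$. For generic $b_n$, the bundle $\mathscr L(-\mathsf a-\mathsf s)$ thus has $h^0=0$ for every $\mathsf s$, and $h^1=0$ by Riemann--Roch. Evaluation of $H^0(\mathscr L)$ on $\mathsf a+\mathsf s$ is therefore bijective. This proves (b).

\subsubsection{Generic Weights}
For generic columns, $\epl$ is the least $e$ with $e(e+3)/2\ge K$, which is the last term of \eqref{eq-exact}. The $K$-tuples of points that impose independent conditions in degree $e$ form an irreducible variety, and the forms of degree $e$ through them form a vector bundle over it. The forms that define smooth curves are an open subset of this bundle. That subset is nonempty, because $K$ generic points of a smooth curve of degree $e$ impose independent conditions. So generic columns lie on a smooth curve of degree $e$, and \eqref{eq-exact} follows.

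\section{Proof of Theorem~\ref{th-order}}
\label{sec-order}
Put $m=M-1$, so that $\theta=1-1/m$. We use genericity only through the following property: for each $j$, any $\binom{m+j}m$ or fewer columns impose independent conditions on forms of degree $j$. We also use
\begin{equation}
\label{eq-j}
\binom{m+j}m\ge\Big(1+\frac jm\Big)^m\ge\kappa\quad\text{for }j=\lfloor m\kappa^{1/m}\rfloor .
\end{equation}

\subsection{Necessity}
The lower bound in (a) is Lemma~\ref{le-boundary}. For (b) and (c), we replace Lemma~\ref{le-curve} by a coarser statement that holds for every $M$.

\begin{lemma}
\label{le-plunnecke}
For every $j\ge1$, there are a subcode $\cX\subseteq\cC$ and a partition of $\Gamma$ into blocks $B$ such that, with $\widetilde\cX\triangleq\bigoplus_B\cX|_B$,
\begin{multline}
\label{eq-plunnecke}
\dim(\cC/\cX)+\dim(\widetilde\cX/\cX)\\
+\sum_B\big(\dim\cL^j|_B-1\big)\le2j\,\partial\cC .
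\end{multline}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap-plunnecke}.
\end{IEEEproof}

Let $2\le\kappa\le K$, take $j$ as in \eqref{eq-j}, and put $\delta=2j\,\partial\cC$ and $\eta=2j\Delta$. Then $\delta+\rho-T\le\eta$ by \eqref{eq-boundary}, and unions of blocks have $\chi\le\delta$ by \eqref{eq-lip}. Genericity gives
\begin{equation}
\label{eq-hilbert}
\dim\cL^j|_B\ge\min\{|B\cap\Gd|,\kappa\}.
\end{equation}
If $T>2\eta$, then Lemma~\ref{le-block} gives a block with at least $K-\delta$ data coordinates. By \eqref{eq-plunnecke} and \eqref{eq-hilbert}, we then have $\min\{K-\delta,\kappa\}\le\delta+1$. Therefore
\begin{equation}
\label{eq-either}
T\le2\eta\quad\text{or}\quad\kappa\le2\eta+1 .
\end{equation}

\subsubsection{When $d=2$ and $T\ge2$}
Take $\kappa=\min\{K,T\}$. Both alternatives give $\kappa/2\le\kappa-1\le4j\Delta$. Hence $\Delta\ge\kappa^\theta/(8m)$.

\subsubsection{When $d\ge3$ and $T\ge2$}
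Take $\kappa=K$. We show that $K\le22\eta=44j\Delta$, which proves (c). This is clear if $K\le2\eta+1$. By \eqref{eq-either}, we may thus assume that $T\le2\eta$, and so $\rho+\delta\le3\eta$.

Denote the three terms on the left of \eqref{eq-plunnecke} by $a$, $b$ and $c$. At least $K-a$ data coordinates lie in the support of $\cX$. By \eqref{eq-hilbert}, they occupy at least $K-a-c$ blocks. Since $\dim\widetilde\cX=K+\rho-a+b$, the number of these blocks with $\dim\cX|_B=1$ is at least
\[
2(K-a-c)-\dim\widetilde\cX=K-\rho-a-b-2c .
\]

For $h\in\cC^{d-2}$, the bilinear form $(f,f')\mapsto\sum_i\upsilon_ih_if_if'_i$ vanishes on $\cX\times\cX$. Its rank on $\widetilde\cX$ is therefore at most $2b$. It is block diagonal, so it is nonzero on at most $2b$ blocks. A generic $h$ gives a nonzero form on every block on which any $h$ does. After removing those blocks, we are left with at least $K-\rho-3\delta\ge K-5\eta$ blocks $B$ of the following kind. The code $\cX|_B$ is spanned by one word $f$, some data coordinate $k\in B$ has $f_k\ne0$, and
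\begin{equation}
\label{eq-local}
\sum_{i\in B}\upsilon_if_i^2h_i=0\quad\text{for all }h\in\cC^{d-2}.
\end{equation}

Each such block has more than $(d-2)T$ workers. Otherwise, divide its workers into $d-2$ groups of size at most $T$. For each group, privacy gives a word of $\cC$ that vanishes on the group and equals the $k$-th unit vector on $\Gd$. The product of these words violates \eqref{eq-local}.

Since $(d-2)T+1\ge2d-3$, we obtain
\[
(2d-3)(K-5\eta)\le N\le(d-1)K+dT+\Delta .
\]
With $T\le2\eta$ and $\Delta\le\eta$, this gives $(d-2)K\le(12d-14)\eta$. Hence $K\le22\eta$.

\subsection{Sufficiency}
\subsubsection{When $T=1$}
We use one mask $z$. Let $\sigma$ and $\tau$ be primitive roots of unity of orders $d-1$ and $d$. The binomial theorem gives a linear form $h$ with
\[
\frac1{d-1}\sum_{a\in[d-1]}(x+\sigma^az)^d=x^d+z^{d-1}h(x,z).
\]
The $(d-1)K$ workers that receive $x_k+\sigma^az$ thus deliver the $i$-th sum up to the error $z^{d-1}h_i$, where $h_i=\sum_kW_{i,k}h(x_k,z)$. Each error is computed by $d$ further workers, since
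\[
z^{d-1}h_i=\frac1{d^2\epsilon}\sum_{a\in[d]}\tau^{-a}(z+\epsilon\tau^ah_i)^d .
\]
For small $\epsilon\ne0$, every form has a nonzero coefficient of $z$, so the scheme is $1$-private. It has $(d-1)K+dM=N_0+dM-2$ workers.

\subsubsection{When $d=2$}
Put $b=\min\{T,\lfloor(K+T)/2\rfloor\}$. We first choose an irreducible variety $Z\subseteq\PP^m$ through the columns. Let $H$ denote its Hilbert function, with $H(-1)=0$, and let $j$ be least with $H(j)\ge b$. We arrange that
\begin{equation}
\label{eq-growth}
H(j+1)-H(j-1)=O_M(\min\{K,T\}^\theta).
\end{equation}

If $T\le K$, take $Z=\PP^m$. Then $b=T$ and $j\le mT^{1/m}$, which gives \eqref{eq-growth}.

If $T>K$, put $s=\lfloor mK^{1/m}\rfloor+2$. The columns impose independent conditions in degree $s-2$. Hence the forms of degree $s-1$ through them have no other common zero, and those of degree $s$ embed the complement of the columns. By Bertini's theorem, $m-1$ generic such forms of degree $s$ cut out an irreducible reduced curve on this complement. A complete intersection curve has no isolated or embedded points, so they define an irreducible reduced curve $Z\subseteq\PP^m$ through the columns. For a complete intersection curve, the first difference of $H$ is the Hilbert function of a hyperplane section. It is thus at most $s^{m-1}$, which gives \eqref{eq-growth}. In this case $H(j)\ge b\ge K$, so all columns impose independent conditions in degrees $j$ and $j+1$.

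Let $V$ consist of the columns and of generic vectors on the cone over $Z$, with
\[
|V|=K+T-b+H(j+1).
\]
Let $\mathcal E_i\subseteq\CC^V$ be the code of evaluations of forms of degree $i$. For $i\in\{j,j+1\}$, it is MDS of dimension $H(i)$. Indeed, any $H(i)$ or fewer columns impose independent conditions, and each generic point of $Z$ raises the rank until it reaches $H(i)$. In particular, $\mathcal E_{j+1}^\perp$ is MDS of dimension $K+T-b$.

For $(f,h)\in\mathcal E_j\oplus\mathcal E_{j+1}^\perp$ and generic scalars $t_v$, define the $2|V|$ linear forms $\ell_v^\pm=f_v\pm t_vh_v$. They satisfy
\[
\sum_{v\in V}\frac{v}{4t_v}\big((\ell_v^+)^2-(\ell_v^-)^2\big)=\sum_{v\in V}v\,f_vh_v=\boldsymbol0 .
\]
We take the $\ell^+_v$ with $v$ a column of $\bW$ as data forms and all others as worker forms. This gives Relation.

For Independence, select the data forms and $T$ worker forms. Let $V_2$ be the set of $v$ for which both forms are selected, and $V_1$ the set for which exactly one is. Then $|V_2|\le T$ and $2|V_2|+|V_1|=K+T$, so $|V_2|\le b$. We can therefore write $V_1=V'\sqcup V''$ with
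\[
|V_2|+|V'|=b,\qquad|V_2|+|V''|=K+T-b .
\]
On $V_2$, replace each pair of forms by $f_v$ and $h_v$. Let $t_v\to0$ on $V'$ and, after dividing by $t_v$, let $t_v\to\infty$ on $V''$. Up to sign, the limits are the $f_v$ for $v\in V_2\cup V'$ and the $h_v$ for $v\in V_2\cup V''$. They are independent by the MDS property, so the selected forms are independent for generic $t_v$.

The scheme has $2|V|-K=N_0+2(H(j+1)-b)$ workers. Since $b>H(j-1)$, the upper bound in (b) follows from \eqref{eq-growth}.

\section{Conclusion}
For $d\ge2$, the cost of additional sums in CPA is the degree of a rational curve through the weight columns. For generic weights, this gives exact thresholds with both prescribed and designed data points. For three generic quadratic sums and $T\ge2K$, the same description holds for the best of all linear private schemes, once curves of every genus are admitted. For fixed $M\ge3$ and generic weights, the overhead is bounded in $K$ exactly when $d=2$ or $T=1$. When $d\ge3$ and $T\ge2$, its order lies between $K^{(M-2)/(M-1)}$ and $K$. It remains open whether CPA with designed data points is optimal in that range.

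\appendices

\section{Proof of Lemma~\ref{le-block}}
\label{ap-block}
Call $S\subseteq\Gamma$ \emph{silent} if, for every $\bx$, some word of $\cC$ equals $\bx$ on $\Gd$ and vanishes on $S\cap\Gw$. Put $\mu(S)\triangleq\dim\cC|_S-|S\cap\Gd|$. This function is subadditive on disjoint sets, and
\begin{equation}
\label{eq-mu}
\mu(S)+\mu(S^c)=\rho+\chi(S).
\end{equation}

\emph{If $\mu(S)<T$, then $S$ is silent.} Let $\cC_0$ be the subcode that vanishes on $\Gd$. Since $\dim\cC_0|_S\le\mu(S)$, there is a set $I\subseteq S\cap\Gw$ with $|I|<T$ such that every word of $\cC_0$ that vanishes on $I$ vanishes on $S$. Given $\bx$, privacy yields a word $f$ with data $\bx$ that vanishes on $I$. For each $n\in S\cap\Gw$, it also yields a word $f'$ with data $\bx$ that vanishes on $I\cup\{n\}$. Then $f-f'$ vanishes on $S$, so $f_n=0$.

\emph{If $S$ is silent, every $f\in\cC$ supported in $S$ vanishes on $\Gd$.} Take $h\in\cC$ that equals the $k$-th unit vector on $\Gd$ and vanishes on $S\cap\Gw$. The word $fh^{d-1}\in\cC^d$ is zero outside coordinate $k$, so feasibility gives $f_k\bw_k=\boldsymbol0$.

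It follows that $\Gamma$ is not silent, and hence $\rho=\mu(\Gamma)\ge T$.

For the second assertion we may assume that $K>\delta$. Put $\mu_0=\delta+\rho-T$, and let $S$ be a union of blocks. The words supported in $S$ and those supported in $S^c$ span a subcode of codimension $\chi(S)\le\delta$. Suppose that $S$ is silent. Then this subcode vanishes on $S\cap\Gd$, so $|S\cap\Gd|\le\delta$. Moreover, $S^c$ is not silent, since otherwise the subcode would vanish on all $K$ data coordinates. Thus $\mu(S^c)\ge T$, and \eqref{eq-mu} gives $\mu(S)\le\mu_0$.

As $2\mu_0<T$, the union of two disjoint silent unions of blocks is silent. Since $\Gamma$ is not silent, some block $B$ is not silent. Then $\mu(B)\ge T$, so $\mu(B^c)\le\mu_0<T$. Hence $B^c$ is silent and contains at most $\delta$ data coordinates.

\section{Proof of Lemma~\ref{le-boundary}}
\label{ap-boundary}
Take an optimal scheme, let $\Gamma_1,\Gamma_2,\ldots$ be the components of $\cC^d$, and put $\cC_i=\cC|_{\Gamma_i}$. The code $\bigoplus_i\cC_i$ contains $\cC$ and has the same $d$-th power. It therefore defines a feasible $T$-private scheme with the same workers, and we may assume that $\cC=\bigoplus_i\cC_i$.

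By optimality, each $\Gamma_i$ contains $K_i\ge1$ data coordinates. Each $\cC_i$ is the code of a feasible $T$-private scheme for the corresponding columns. By the first assertion of Lemma~\ref{le-block}, whose proof also covers a single column, $r_i\triangleq\dim\cC_i$ equals $K_i+\rho_i$ with $\rho_i\ge T$.

If a code splits along a set, so does its product with any code. Hence all powers $\cC_i^j$ with $1\le j\le d$ have one component, and \eqref{eq-kneser} gives
\[
\dim\cC_i^{d-1}\ge(d-1)(r_i-1)+1 .
\]
The code $\cU\cC_i$ has dimension $r_i+\partial\cC_i$ and is orthogonal to $\cC_i^{d-1}$. The two dimensions add up to at most $|\Gamma_i|$, so
\[
|\Gamma_i|-K_i\ge(d-1)K_i+(d-2)(\rho_i-1)+2\rho_i+\partial\cC_i .
\]
Summing over $i$ gives
\begin{align*}
N&\ge(d-1)K+(d-2)(T-1)+2\rho+\partial\cC\\
&=N_0+2(\rho-T)+\partial\cC .
\end{align*}

\section{Proof of Lemma~\ref{le-curve}}
\label{ap-curve}
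A \emph{pair} $(\cV_0,\cV_1)$ consists of two codes with $\cL\cV_0\subseteq\cV_1$, and its \emph{gap} is $\dim(\cV_1/\cV_0)$. Its dual $(\cV_1^\perp,\cV_0^\perp)$ is a pair with the same gap. Call a pair \emph{regular} if the map
\begin{equation}
\label{eq-phi}
\cV_0\oplus\cV_0\to\cV_1,\quad(f,h)\mapsto(\xi-a)f+(\zeta-b)h
\end{equation}
is onto for generic $(a,b)\in\CC^2$.

\subsection{Reduction to a Regular Pair}
Suppose that a pair is not regular. Then \eqref{eq-phi} is not onto over the field $\CC(a,b)$. Clearing denominators gives a nonzero linear map $\psi:\cV_1\to\CC[a,b]$ with
\[
\psi(\xi f)=a\psi(f),\quad\psi(\zeta f)=b\psi(f),\qquad f\in\cV_0 .
\]
Put $t=\dim\psi(\cV_1)-\dim\psi(\cV_0)$. No nonzero finite-dimensional space of polynomials is closed under multiplication by $a$, so $t\ge1$.

We claim that $\dim\psi(\cV_0)\le\binom t2$, which is a case of Macaulay's growth bound. Let $\Sigma\subset\mathbb Z^2$ be the set of leading exponents of $\psi(\cV_0)$ in a monomial order, and let $n_i$ be the size of its $i$-th row. Passing to $\Sigma+\{(0,0),(1,0),(0,1)\}$ adds at most $t$ points. Row $i$ gains at least $n_{i-1}-n_i$ points, and it gains at least one if it is nonempty. If row $i$ is the $l$-th lowest nonempty row, then the rows up to $i$ gain at least $l$ points, and the rows above it gain at least $n_i$. Thus $n_i\le t-l$, and summing over $l$ proves the claim.

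Intersecting both codes with $\ker\psi$ now gives a pair whose gap is smaller by $t$, and each code moves by a distance of at most $\binom{t+1}2$. Duality preserves distances, so the same step is available when the dual pair is not regular. We start from $(\cC,\cL\cC)$ and repeat these steps as long as possible. Let $s$ be the total decrease of the gap. Since $t\mapsto\binom{t+1}2$ is superadditive, we reach a regular pair $(\cV_0,\cV_1)$ with regular dual, with gap $e=\partial\cC-s$, and with $\dist(\cC,\cV_0)\le\binom{s+1}2$.

\subsection{Equality of Consecutive Gaps}
Put $\cV_{-1}=\{f:\cL f\subseteq\cV_0\}$, $\cV_2=\cL\cV_1$, and $g_i=\dim(\cV_i/\cV_{i-1})$, so that $g_1=e$. For generic $(a,b)$, the map $f\mapsto((\zeta-b)f,-(\xi-a)f)$ embeds $\cV_{-1}$ in the kernel of \eqref{eq-phi}. This kernel has dimension $\dim\cV_0-e$, so $g_0\ge e$. For the dual pair, $\cV_2^\perp$ plays the role of $\cV_{-1}$, and the same argument gives $g_2\ge e$.

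The maps $f\mapsto(\zeta f,-\xi f)$ and $(f,h)\mapsto\xi f+\zeta h$ form a complex
\[
\cV_0/\cV_{-1}\longrightarrow(\cV_1/\cV_0)^{\oplus2}\longrightarrow\cV_2/\cV_1 .
\]
By the definitions of $\cV_{-1}$ and $\cV_2$, the first map is injective and the second is onto. Hence $g_0+g_2\le2e$, and so $g_0=e$.

\subsection{Construction of the Curve}
Let $\cJ=\bigoplus_p(\cV_0\cap\CC^{\Gamma_p})$. This code is closed under multiplication by $\cL$, so it lies in $\cV_{-1}$. Put $\overline\cV_i=\cV_i/\cJ$. Let $\mathscr K$ be the rank-two bundle on $\PP^2$ whose fiber at $p$ consists of the linear forms that vanish at $p$. It has degree $-1$. Linear forms act on $\CC^\Gamma$ through $\boldsymbol1,\xi,\zeta$, which gives the Koszul complex
\[
\overline\cV_{-1}\otimes\textstyle\bigwedge^2\mathscr K\longrightarrow\overline\cV_0\otimes\mathscr K\longrightarrow\overline\cV_1\otimes\mathcal O .
\]

The first map is injective on every fiber. Indeed, suppose that $f\in\cV_{-1}$ and $\mathscr K_pf\subseteq\cJ$. Then $f|_{\Gamma_q}\in\cJ$ for all $q\ne p$. Subtracting these parts from $f$ leaves a word of $\cV_0$ supported in $\Gamma_p$, where $\Gamma_p$ is empty if $p$ is at infinity. Hence $f\in\cJ$.

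The cokernel of the first map is therefore a vector bundle. Since $g_0=g_1=e$, it has rank $\dim\overline\cV_1$ and degree $-e$. The determinant of its map to $\overline\cV_1\otimes\mathcal O$ is thus a form $G$ of degree $e$, which is nonzero by regularity. If $G(p)\ne0$, then $\cV_1=\cJ+\mathscr K_p\cV_0$. Every word of $\mathscr K_p\cV_0$ vanishes on $\Gamma_p$, so $\cV_0|_{\Gamma_p}=\cV_0\cap\CC^{\Gamma_p}$. This means that $\cV_0$ splits along $\Gamma_p$. Taking $\cV=\cV_0$ and dehomogenizing $G$ proves the lemma.

\section{Proof of Lemma~\ref{le-plunnecke}}
\label{ap-plunnecke}
We adapt the minimization argument of \cite{Petridis}. Put $\phi(\cV)=\partial\cV-\frac1j\dim\cV$. This function does not change when $\cV$ is multiplied by a word with no zero entry. Since $\cL(\cV+\cV')=\cL\cV+\cL\cV'$ and $\cL(\cV\cap\cV')\subseteq\cL\cV\cap\cL\cV'$, it satisfies
\[
\phi(\cV+\cV')+\phi(\cV\cap\cV')\le\phi(\cV)+\phi(\cV').
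\]
Let $\cX$ minimize $\phi$ among the subcodes of $\cC$. Comparing it with $\cC$ gives
\begin{equation}
\label{eq-first}
\dim(\cC/\cX)\le j(\partial\cC-\partial\cX).
\end{equation}

If $h$ has no zero entry, then $\phi(\cV\cap h\cX)\ge\phi(h\cX)$ by minimality. Hence $\phi(\cV+h\cX)\le\phi(\cV)$ for every $\cV$. The code $\cL^i$ contains $\boldsymbol1$, so it is spanned by such words $h$. It follows that $\phi(\cL^i\cX)\le\phi(\cX)$. In terms of $\delta_i=\dim(\cL^i\cX/\cX)$, this reads $\delta_{i+1}\le(1+1/j)\delta_i+\partial\cX$. Since $\delta_0=0$,
\begin{equation}
\label{eq-second}
\delta_j\le j\big((1+1/j)^j-1\big)\partial\cX\le2j\,\partial\cX .
\end{equation}

As blocks, take the components of $\cL^j\cX$ and the singletons outside its support. The singletons contribute nothing to $\widetilde\cX$ or to the sum in \eqref{eq-plunnecke}. Applying \eqref{eq-kneser} to $\cL^j|_B$ and $\cX|_B$ on each component gives
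\[
\dim(\widetilde\cX/\cX)+\sum_B\big(\dim\cL^j|_B-1\big)\le\delta_j .
\]
By \eqref{eq-first} we have $\partial\cX\le\partial\cC$, so \eqref{eq-first} and \eqref{eq-second} together yield \eqref{eq-plunnecke}.

\begin{thebibliography}{99}
\bibitem{LCC} Q.~Yu, S.~Li, N.~Raviv, S.~M.~M.~Kalan, M.~Soltanolkotabi, and S.~Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security and privacy,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{Harmonic} Q.~Yu and A.~S.~Avestimehr, ``Harmonic coding: An optimal linear code for privacy-preserving gradient-type computation,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{DFT} N.~Mital, C.~Ling, and D.~G\"und\"uz, ``Secure distributed matrix computation with discrete Fourier transform,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{Makkonen} O.~Makkonen, ``Flexible field sizes in secure distributed matrix multiplication via efficient interference cancellation,'' arXiv:2404.15080, 2024.
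\bibitem{HerA} R.~A.~Machado, G.~L.~Matthews, and W.~Santos, ``HerA scheme: Secure distributed matrix multiplication via Hermitian codes,'' in \emph{Proc. IEEE ISIT}, 2023.
\bibitem{CPA} X.~Zhong, J.~Kliewer, and M.~Ji, ``Fundamental limits of coded polynomial aggregation,'' arXiv:2601.10028, 2026.
\bibitem{Wan} K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``Distributed linearly separable computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{Kim} W.~Kim, S.~Kruglik, and H.~M.~Kiah, ``Verifiable coded computation of multiple functions,'' arXiv:2212.07091, 2022.
\bibitem{Borges} C.~F.~Borges, ``On a class of Gauss-like quadrature rules,'' \emph{Numer. Math.}, vol.~67, 1994.
\bibitem{LV} E.~Larson and I.~Vogt, ``Interpolation for Brill--Noether curves,'' \emph{Forum Math. Pi}, vol.~11, 2023, arXiv:2201.09445.
\bibitem{CC} H.~Chen and R.~Cramer, ``Algebraic geometric secret sharing schemes and secure multi-party computations over small fields,'' in \emph{Proc. CRYPTO}, 2006.
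\bibitem{CCX} I.~Cascudo, R.~Cramer, and C.~Xing, ``Torsion limits and Riemann--Roch systems for function fields and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{MZ} D.~Mirandola and G.~Z\'emor, ``Critical pairs for the product Singleton bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015. Numbering as in arXiv:1501.06419.
\bibitem{Petridis} G.~Petridis, ``New proofs of Pl\"unnecke-type estimates for product sets in groups,'' \emph{Combinatorica}, vol.~32, 2012.
\bibitem{Lecouvey} C.~Lecouvey, ``Pl\"unnecke and Kneser type theorems for dimension estimates,'' \emph{Combinatorica}, vol.~34, 2014.
\bibitem{Livsic} M.~S.~Liv\v{s}ic, N.~Kravitsky, A.~S.~Markus, and V.~Vinnikov, \emph{Theory of Commuting Nonselfadjoint Operators}. Kluwer, 1995.
\bibitem{CTZ} A.~Couvreur, N.~Tanisali, and G.~Z\'emor, ``Inverse theorems for MDS codes with small Schur squares,'' arXiv:2612.22790, 2026.
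\bibitem{KM} M.~Kontsevich and Yu.~Manin, ``Gromov--Witten classes, quantum cohomology, and enumerative geometry,'' \emph{Commun. Math. Phys.}, vol.~164, 1994.
\bibitem{FP} W.~Fulton and R.~Pandharipande, ``Notes on stable maps and quantum cohomology,'' in \emph{Algebraic Geometry, Santa Cruz 1995}. Amer. Math. Soc., 1997.
\end{thebibliography}

\end{document}
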